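# Sharp constants and stalling levels in the global linear convergence of the augmented Lagrangian algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the classical augmented Lagrangian algorithm, with exactly solved subproblems, for minimizing a convex quadratic function subject to $l\le Cx\le u$. Call *levels* the distances from the range of $C$ to the faces of the box $[l,u]$. We show that, at each iteration after the first, the excess of the squared constraint norm over the square of the level just below it shrinks at least by the factor $(\bar L/(\bar L+r))^2$. Here $r>0$ is the augmentation parameter, on which no threshold is imposed, and $\bar L$ depends only on the Hessian and on $C$. The positive levels lie in at most $2m$ intervals, $m$ being the number of constraints, whose endpoints have a ratio depending only on $C$. For feasible constraints, we determine the smallest constant that makes the global linear convergence theorem of Delbos and Gilbert hold for every linear cost term for which a solution exists. The one-step estimate also holds for infeasible problems and for convex objectives with a Lipschitz gradient, provided the subproblems have solutions.

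**Key-words:** Augmented Lagrangian – convex quadratic optimization – error bound – global linear convergence – Hoffman constant – infeasible problem – proximal algorithm.

## 1 Introduction

The augmented Lagrangian (AL) method of Hestenes [7] and Powell [14] is a standard tool for large convex quadratic programs (QP). Its stopping test and the tuning of its parameter usually rely on the norm of the constraint residual. It is therefore useful to know how much this norm decreases at each iteration, including far from a solution.

We consider the problem

$$
\min_x\ f(x)\quad\text{subject to}\quad l\le Cx\le u, \tag{1.1}
$$

where $C$ is $m\times n$ and the box $Y:=[l,u]\subset\mathbb R^m$ is nonempty. Infinite bounds and equalities $l_i=u_i$ are allowed. Our main concern is the *quadratic case*, $f(x)=\frac12x^\top Qx+q^\top x$ with $Q\succeq0$. The algorithm writes the constraints as $y=Cx$, $y\in Y$. Using parameters $r_k>0$, it generates multipliers $\lambda_k$ and residuals $s_k=y_k-Cx_k$.

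Delbos and Gilbert [4, theorem 4.4] proved the following result for a convex QP that has a solution. For each $\beta>0$ there is an $L$ such that, if $\lambda_0$ is within distance $\beta$ of the dual solution set, then

$$
\|s_{k+1}\|\le\min\Big(\frac{L}{r_k},1\Big)\|s_k\|\qquad\text{for all }k\ge1. \tag{1.2}
$$

This guarantees no decrease when $r_k\le L$. Moreover, their constant involves the ratio of $\beta$ to the gap between a solution and its inactive bounds, and this gap can tend to zero as $q$ varies. The tightness of (1.2) is examined in [4] numerically. Chiche and Gilbert [3] extended the factor $L/r_k$ to infeasible QPs, with $s_k$ replaced by $s_k-\bar s$, where $\bar s$ is the smallest shift that makes the constraints feasible.

A second line of work estimates the distance to the solution set. It goes back to Luque [12] and to Robinson's theorem on polyhedral multifunctions [16]. Li, Sun and Toh [10] and Liang, Li, Sun and Toh [11] obtain in this way linear rates for proximal AL methods, through error bounds whose constants depend on the data and on a radius. Van Treek, Peña, Vera and Zuluaga [19] bound the local error bound constant of a piecewise linear iteration by the Hoffman constants of the pieces that meet the solution set. Dual error bounds for nonquadratic objectives are studied in [13]. A contraction of the distance does not, however, imply a contraction of the residual. Without an error bound, the tight estimate of the residual is sublinear (Gu and Yang [6]). Long plateaus of the residual are known for related splitting methods, and Kang and Yang [9] construct regions in which they occur.

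This paper describes where the residual of the unmodified AL algorithm can stall and how fast it decreases elsewhere. The *levels* of the problem are the distances $\theta_0<\theta_1<\cdots$ from the range of $C$ to the faces of $Y$. They do not depend on $f$, and $\theta_0=0$ exactly when (1.1) is feasible. Assuming that the subproblems have solutions and are solved exactly, we prove three results.

1. If $\theta$ is the largest level not exceeding $\|s_k\|$, then
$$
\|s_{k+1}\|^2-\theta^2\le\Big(\frac{\bar L}{\bar L+r_k}\Big)^2\big(\|s_k\|^2-\theta^2\big)
$$
for all $k\ge1$, all $\lambda_0$ and all $r_k>0$. The constant $\bar L$ is explicit and depends only on $Q$ and $C$ (theorem 4.3).

2. If (1.1) has a solution, then (1.2) holds with
$$
L=\max(L_0,\ \beta/\theta_1),
$$
where $L_0\le\bar L$ is a squared Hoffman constant. The factor improves to $L_0/(L_0+r_k)$ once the *sum* of the past parameters exceeds $\beta/\theta_1$ (theorem 4.4). For every $(Q,C,l,u)$ with feasible constraints and every $\beta>0$, no smaller $L$ is valid for all $q$ (theorem 4.6).

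3. Outside at most $2m$ blocks of consecutive iterations, the residual norm contracts by a factor that depends only on $Q$, $C$ and $r_k$. Within a block, it varies by a factor bounded in terms of $C$ alone (theorem 4.5). The lengths of the blocks cannot be bounded uniformly in $q$ and $\lambda_0$.

The upper bounds remain true when $f$ is any differentiable convex function whose curvature is at most $Q$. No strict convexity, strict complementarity or rank condition is used.

Section 2 states the algorithm and the assumptions. Section 3 gathers the tools, including a lemma on the distribution of the levels. Section 4 proves the convergence estimates and the optimality of their constants. Section 5 gives an example and a consequence for the choice of $r_k$.

### Notation

The norm $\|\cdot\|$ and the distance "dist" are Euclidean, and $\|h\|_Q^2:=h^\top Qh$. We write $R(A)$ and $N(A)$ for the range and the null space of a matrix $A$, and $C_I$ for the submatrix of $C$ with rows in $I$. We set $a_+:=\max(a,0)$ and $a/\infty:=0$. Faces of $Y$ are nonempty, and $Y$ is one of them.

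## 2 The AL algorithm

For $r\ge0$, the augmented Lagrangian is

$$
\ell_r(x,y,\lambda):=f(x)+\lambda^\top(y-Cx)+\frac r2\|y-Cx\|^2 .
$$

> **AL algorithm.** Take $\lambda_0\in\mathbb R^m$. For $k=0,1,2,\dots$
>
> 1. Choose $r_k>0$ and find a minimizer $(x_{k+1},y_{k+1})$ of $\ell_{r_k}(\cdot,\cdot,\lambda_k)$ on $\mathbb R^n\times Y$.
> 2. Set $s_{k+1}:=y_{k+1}-Cx_{k+1}$ and $\lambda_{k+1}:=\lambda_k+r_ks_{k+1}$.

The minimization of $\ell_r(\cdot,\cdot,\lambda)$ on $\mathbb R^n\times Y$ is called *subproblem $(\lambda,r)$*. We set $R_k:=r_0+\dots+r_{k-1}$. Two assumptions are in force throughout.

**(H1)** The function $f$ is convex and differentiable, and there is a symmetric $Q\succeq0$ such that $f(x+h)\le f(x)+\nabla f(x)^\top h+\frac12\|h\|_Q^2$ for all $x$ and $h$.

**(H2)** Subproblem $(\lambda,r)$ has a solution for all $\lambda\in\mathbb R^m$ and all $r>0$.

We make three comments on these assumptions.

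1. (H1) holds in the quadratic case. It also holds, with $Q$ a multiple of the identity, for any convex function with a Lipschitz gradient.

2. In the quadratic case, (H2) holds as soon as $\ell_0(\cdot,\cdot,\lambda')$ is bounded below on $\mathbb R^n\times Y$ for some $\lambda'$. Indeed, $\ell_r(\cdot,\cdot,\lambda)\ge\ell_0(\cdot,\cdot,\lambda')-\|\lambda-\lambda'\|^2/(2r)$, and a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there [5]. In particular, (H2) holds when the QP has a solution, which is the setting of [4].

3. For a general $f$, (H2) holds, for instance, when $f$ has bounded sublevel sets. It does not require (1.1) to be feasible.

## 3 Convex analysis tools

### 3.1 Duality

The dual function $\delta(\lambda):=-\inf\{\ell_0(x,y,\lambda):x\in\mathbb R^n,\ y\in Y\}$ is closed and convex. We call $(x,y,\lambda)$ a *Lagrange triple* if $(x,y)$ attains this infimum, that is, if

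$$
\nabla f(x)=C^\top\lambda\qquad\text{and}\qquad y\in Y_\lambda:=\operatorname*{argmin}_{y'\in Y}\lambda^\top y'. \tag{3.1}
$$

The set $Y_\lambda$ is then a face of $Y$. The *residual* $s:=y-Cx$ of the triple satisfies

$$
-s\in\partial\delta(\lambda), \tag{3.2}
$$

because $\delta(\lambda')\ge-\ell_0(x,y,\lambda')=\delta(\lambda)-s^\top(\lambda'-\lambda)$ for all $\lambda'$. Hence any two Lagrange triples satisfy

$$
(s'-s)^\top(\lambda'-\lambda)\le0. \tag{3.3}
$$

Comparing (3.1) with the optimality conditions of a subproblem gives, with $s=y-Cx$,

$$
(x,y)\text{ solves subproblem }(\lambda,r)\iff(x,y,\lambda+rs)\text{ is a Lagrange triple.} \tag{3.4}
$$

Thus $(x_k,y_k,\lambda_k)$ is a Lagrange triple for every $k\ge1$. By (3.3), all solutions of a subproblem with $r>0$ have the same residual.

Let $\bar s$ be the element of least norm of the polyhedron $Y-R(C)$, and let $\theta_0:=\|\bar s\|$. As in [3], the *closest feasible problem* consists in minimizing $f(x)$ subject to $Cx+\bar s\in Y$. We denote by $\mathcal S_D$ the set of its optimal multipliers, that is, the multipliers of the Lagrange triples with residual $\bar s$. Since the constraints are polyhedral, $\mathcal S_D\neq\emptyset$ exactly when this problem has a solution.

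If (1.1) has a solution $\bar x$, then $\bar s=0$ and $\min\delta=-f(\bar x)$. In that case $\mathcal S_D=\operatorname{argmin}\delta$, and $(\bar x,C\bar x,\bar\lambda)$ is a Lagrange triple for every $\bar\lambda\in\mathcal S_D$.

To treat feasible and infeasible problems together, we use the *excess*

$$
e_k:=\big(\|s_k\|^2-\theta_0^2\big)^{1/2}.
$$

It equals $\|s_k\|$ when (1.1) is feasible. In all cases $\|s_k-\bar s\|\le e_k$, since $\bar s^\top(s_k-\bar s)\ge0$.

### 3.2 Proximality

Relations (3.2) and (3.4) express Rockafellar's result [18] that the AL algorithm is the proximal algorithm applied to $\delta$. We shall view one proximal step as a function of its parameter.

Given a Lagrange triple $(x,y,\lambda)$ with residual $s$, let $s(r)$ and $\varphi(r)$ be the residual and the optimal value of subproblem $(\lambda,r)$ for $r>0$. Set $s(0):=s$. We call $s(\cdot)$ the *path* of the triple.

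**Lemma 3.1** *The function $\|s(\cdot)\|$ is nonincreasing on $[0,\infty)$. On $(0,\infty)$, the path is locally Lipschitz and $\varphi'(r)=\frac12\|s(r)\|^2$.*

PROOF. Let $0\le r<r'$, and put $a:=s(r)$, $a':=s(r')$. By (3.3) and (3.4), $(a'-a)^\top(r'a'-ra)\le0$. This inequality can be written in the two forms

$$
(r+r')\|a'-a\|^2+(r'-r)\big(\|a'\|^2-\|a\|^2\big)\le0,
\qquad
r'\|a'-a\|^2\le(r'-r)\,a^\top(a-a').
$$

The first gives $\|a'\|\le\|a\|$. The second gives $r'\|a'-a\|\le(r'-r)\|s\|$.

For $r>0$, use a solution of each of the two subproblems as a trial point in the other. This yields
$$
\tfrac12(r'-r)\|a'\|^2\le\varphi(r')-\varphi(r)\le\tfrac12(r'-r)\|a\|^2,
$$
and the formula for $\varphi'$ follows. □

In particular, $\{\|s_k\|\}_{k\ge1}$ is nonincreasing.

For $\theta_0=0$, the next lemma is the estimate of Gu and Yang [6, theorem 4.1]. We give a short proof that also covers $\theta_0>0$. It is modelled on the corresponding estimate for gradient flows [1, chapter 4].

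**Lemma 3.2** *If $\mathcal S_D\ne\emptyset$, then $e_k\le\operatorname{dist}(\lambda_0,\mathcal S_D)/R_k$ for all $k\ge1$.*

PROOF. Let $\bar\lambda\in\mathcal S_D$ and $0\le i<k$. Since $-s_{i+1}\in\partial\delta(\lambda_{i+1})$ and $r_is_{i+1}=\lambda_{i+1}-\lambda_i$,

$$
2r_i\big(\delta(\lambda_{i+1})-\delta(\bar\lambda)\big)+r_i^2\|s_{i+1}\|^2\le\|\lambda_i-\bar\lambda\|^2-\|\lambda_{i+1}-\bar\lambda\|^2 .
$$

The subgradient inequality also gives $\delta(\lambda_j)\ge\delta(\lambda_{j+1})+r_j\|s_{j+1}\|^2$. Since the residual norms are nonincreasing, we have $\|s_{i+1}\|\ge\|s_k\|$ and
$$
\delta(\lambda_{i+1})\ge\delta(\lambda_k)+(R_k-R_{i+1})\|s_k\|^2 .
$$
Insert these two bounds and sum over $i$. Using $\sum_{i<k}\big(2r_i(R_k-R_{i+1})+r_i^2\big)=R_k^2$, we get

$$
R_k^2\|s_k\|^2+2R_k\big(\delta(\lambda_k)-\delta(\bar\lambda)\big)+\|\lambda_k-\bar\lambda\|^2\le\|\lambda_0-\bar\lambda\|^2 .
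$$

Finally, $-\bar s\in\partial\delta(\bar\lambda)$ gives $\delta(\lambda_k)-\delta(\bar\lambda)\ge-\theta_0\|\lambda_k-\bar\lambda\|$. The last two terms on the left therefore add up to at least $-R_k^2\theta_0^2$. □

### 3.3 Distances to the faces of the box

A face $F$ of $Y$ is obtained by fixing some coordinates at finite bounds. Hence $F=Y_{\sigma_F}$ for some $\sigma_F\in\{-1,0,1\}^m$. Arguing coordinate by coordinate, one sees that

$$
y\text{ minimizes }\mu^\top(\cdot)\text{ on }F\ \text{ and }\ M>\|\mu\|_\infty\quad\Longrightarrow\quad y\in Y_{M\sigma_F+\mu}. \tag{3.5}
$$

Let $s_F$ be the element of least norm of the polyhedron $F-R(C)$. Define

$$
\theta_F:=\|s_F\|=\operatorname{dist}(F,R(C)),\qquad X_F:=\{x:Cx+s_F\in F\}\neq\emptyset .
$$

The optimality of $s_F$ implies that

$$
C^\top s_F=0,\quad\text{and}\quad Cx+s_F\text{ minimizes }s_F^\top(\cdot)\text{ on }F\text{ for every }x\in X_F. \tag{3.6}
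$$

The numbers $\theta_F$ are the *levels*. The smallest one is $\theta_Y=\theta_0$. The next one is denoted by $\theta_1$, with $\theta_1:=\infty$ if there is only one level.

Let $L_F$ be the smallest nonnegative constant such that

$$
\min_{x'\in X_F}\|x'-x\|_Q^2\le L_F\operatorname{dist}(Cx+s_F,F)^2\qquad\text{for all }x\in\mathbb R^n. \tag{3.7}
$$

The minimum is attained, by [5]. Thus $L_F$ is the square of a Hoffman constant [8], measured in the seminorm $\|\cdot\|_Q$. We also define

$$
\bar L:=\max_I\ \max_{\|z\|=1}\ \min\{\|h\|_Q^2:C_Ih=z\},
$$

where $I$ runs over the nonempty index sets for which $C_I$ has full row rank ($\bar L:=0$ if $C=0$). When $Q\succ0$, one has $\bar L=\max_I\|(C_IQ^{-1}C_I^\top)^{-1}\|$. For linear optimization, $\bar L=0$.

The next lemma is Hoffman's bound in this setting, with its usual proof.

**Lemma 3.3** *For every face $F$, one has $L_F\le\bar L$.*

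PROOF. A point $x'\in X_F$ attains the minimum in (3.7) if and only if, with $h:=x'-x$ and $y':=Cx'+s_F$, there is a $\mu$ such that

$$
Qh=C^\top\mu\qquad\text{and}\qquad y'\text{ minimizes }\mu^\top(\cdot)\text{ on }F. \tag{3.8}
$$

The second condition is preserved if each $\mu_i$ is replaced by zero or by a number of the same sign. By Carathéodory's theorem for cones, we may therefore assume that the rows of $C$ indexed by the support $I$ of $\mu$ are linearly independent. If $\mu=0$, then $\|h\|_Q=0$ and there is nothing to prove.

Otherwise, choose $h'$ with $C_Ih'=\mu_I$ and $\|h'\|_Q^2\le\bar L\|\mu\|^2$. Then
$$
\|\mu\|^2=\mu^\top Ch'=h^\top Qh'\le\bar L^{1/2}\|h\|_Q\|\mu\|,
$$
so that $\|\mu\|\le\bar L^{1/2}\|h\|_Q$. For any $y\in F$, (3.8) now gives

$$
\|h\|_Q^2=\mu^\top(y'-Cx-s_F)\le\mu^\top(y-Cx-s_F)\le\bar L^{1/2}\|h\|_Q\,\|y-Cx-s_F\| .
$$

It remains to minimize over $y\in F$. □

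For $t\ge\theta_0$, we set

$$
\vartheta(t):=\max\{\theta_F:\theta_F\le t\},\qquad L(t):=\max\{L_F:\theta_F\le t\},\qquad L_0:=L(\theta_0).
$$

These quantities depend only on $(Q,C,l,u)$, and $L_0\le L(t)\le\bar L$.

There may be exponentially many levels, but they have few orders of magnitude. To state this, list the finite bounds as $b_1,\dots,b_p$, counting an equality $l_i=u_i$ once. Let $A$ be the $p\times n$ matrix whose $j$th row is the row of $C$ to which $b_j$ applies, and put

$$
d:=p-\operatorname{rank}A=\dim N(A^\top)\le2m .
$$

The second stage of the following proof is in the spirit of Goemans' lemma on geometric sequences of signed subset sums (see [15]).

**Lemma 3.4** *There is a $K\ge1$, depending only on $C$, such that for all $l$ and $u$ the positive levels are covered by at most $d$ intervals $[a_j,Ka_j]$ with $a_j>0$.*

*If $C$ is an integer matrix whose minors are at most $D\ge1$ in absolute value, the positive levels are also covered by at most $2d$ intervals $[a_j,3mDa_j]$.*

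PROOF. A *circuit* is a nonzero vector of $N(A^\top)$ with minimal support. Let $\mathcal W$ be the finite set of circuits that have unit norm and at most $m$ nonzero entries.

*First stage: for each level $\theta>0$, there is a $w\in\mathcal W$ with $\theta/\sqrt m\le w^\top b\le\theta$.* Let $\theta=\theta_F$, take $x\in X_F$, and put $y:=Cx+s_F$. By (3.6), $y_i$ is a finite bound whenever $(s_F)_i\ne0$. Define $z\in\mathbb R^p$ by putting each nonzero $(s_F)_i$ at the position of this bound, and zeros elsewhere. Then $A^\top z=0$ and $\|z\|=\theta$. The support of $z$ has at most $m$ elements, and $z$ coincides with $b-Ax$ on it.

We use the conformal decomposition theorem [17]: a vector of a subspace is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of the vector, and the number of terms can be taken at most the size of its support. Thus $z=\sum_{j\le J}\alpha_jw_j$, with $J\le m$, $\alpha_j>0$ and $w_j\in\mathcal W$.

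The support of $w_j$ lies in that of $z$, so
$$
w_j^\top b=w_j^\top(b-Ax)=w_j^\top z\le\theta .
$$
The $w_j$ have nonnegative inner products, so $\sum_j\alpha_j^2\le\theta^2$. Therefore
$$
\theta^2=\sum_j\alpha_j\,w_j^\top z\le\sqrt m\,\theta\,\max_jw_j^\top b,
$$
which proves the claim. In particular, there is no positive level if $\mathcal W=\emptyset$, and we assume from now on that $\mathcal W\neq\emptyset$.

*Second stage: counting separated levels.* Let $\nu\in(0,1]$ be the least volume of a parallelotope spanned by linearly independent elements of $\mathcal W$, each volume being taken in its own dimension. Fix $\gamma>1$ and put $K:=\sqrt m(1+\gamma)$.

Let $a_1$ be the smallest positive level and, as long as possible, let $a_{j+1}$ be the smallest level larger than $Ka_j$. This produces $N$ intervals $[a_j,Ka_j]$ that cover the positive levels. Let $w_j$ be the circuit associated with $a_j$ in the first stage, and let $c_j:=w_j^\top b>0$. Then $c_{j+1}>(1+\gamma)c_j$, and hence

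$$
c_1+\dots+c_j<c_{j+1}/\gamma . \tag{3.9}
$$

We build a basis of $V_j:=\operatorname{span}(w_1,\dots,w_j)$, chosen among $w_1,\dots,w_j$, by induction from $V_0=\{0\}$.

- If $w_{j+1}\notin V_j$, we append it. The volume of the basis is multiplied by $\operatorname{dist}(w_{j+1},V_j)$.
- If $w_{j+1}\in V_j$, we expand it in the current basis and take the inner product with $b$. By (3.9), some coefficient exceeds $\gamma$ in absolute value. We replace the corresponding basis vector by $w_{j+1}$, which multiplies the volume by more than $\gamma$.

There are at most $d$ steps of the first kind. The product of their factors is the volume spanned by the appended vectors, so it is at least $\nu$. The final volume is at most $1$. Hence $\nu\gamma^{N-d}\le1$, that is,

$$
N\le d+\frac{\log(1/\nu)}{\log\gamma}. \tag{3.10}
$$

*Third stage: choice of $\gamma$.* With $\gamma=2/\nu$, (3.10) gives $N\le d$. A given $C$ yields finitely many matrices $A$, so the largest of the corresponding values of $K$ depends only on $C$.

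In the integer case, Cramer's rule shows that each $w\in\mathcal W$ is parallel to an integer vector of norm at most $\sqrt mD$. Linearly independent integer vectors span a volume of at least $1$, so $\nu\ge(\sqrt mD)^{-d}$. With $\gamma=2\sqrt mD$, we obtain $N\le2d$ and $K\le3mD$. □

**Example 3.5** The bounds $\bar L$ and $d$ in the last two lemmas are attained.

For lemma 3.3, let $I$ attain the maximum that defines $\bar L$. Take $l_I=0$ and let all other bounds be infinite. The face $F=\{y:y_I=0\}$ has $\theta_F=0$ and $L_F=\bar L$, so $L_0=\bar L$.

For lemma 3.4, take any $C$ and $u=+\infty$. Let $B$ index a basis of the rows of $C$, and let $i_1,\dots,i_d$ be the other indices. Set $l_B=0$ and $l_{i_j}=-\varepsilon^j$. The face that fixes the coordinates in $B\cup\{i_j\}$ has a level between $|w_{i_j}|\varepsilon^j$ and $\varepsilon^j$, where $w$ is a unit vector of $N(C^\top)$ supported in $B\cup\{i_j\}$. Since $w_{i_j}\ne0$, for any fixed $K$ one needs $d$ intervals when $\varepsilon>0$ is small.

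## 4 Global linear convergence of the algorithm

### 4.1 Decrease of the residual along a proximal path

The convergence results rest on a differential inequality in the parameter $r$. Differentiating a Moreau envelope with respect to its parameter was used by Chen, Chewi, Salim and Wibisono [2, appendix B.2] to obtain the sharp rate for function values under a Polyak–Łojasiewicz inequality. Here we bound the second derivative, by moving inside a face of $Y$. This is what gives control of the residual.

**Proposition 4.1** *Let $s(\cdot)$ be the path of a Lagrange triple $(x,y,\lambda)$ with residual $s$. Put $\theta:=\vartheta(\|s\|)$ and $L:=L(\|s\|)$. Then the function*

$$
r\mapsto(L+r)^2\big(\|s(r)\|^2-\theta^2\big)_+
$$

*is nonincreasing on $[0,\infty)$.*

PROOF. Let $E(r):=(\|s(r)\|^2-\theta^2)_+$. By lemma 3.1, $E$ is nonincreasing on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. Fix $r>0$ such that $E(r)>0$ and $E$ is differentiable at $r$.

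*First stage: a direction inside the current face.* Let $(x_r,y_r)$ solve subproblem $(\lambda,r)$, and put $\lambda_r:=\lambda+rs(r)$ and $F:=Y_{\lambda_r}$. By (3.4), $y_r\in F$, so $\theta_F\le\|s(r)\|\le\|s\|$. It follows that $\theta_F\le\theta$ and $L_F\le L$.

Let $v:=s_F-s(r)$, which is nonzero because $\|s(r)\|>\theta$. Put $a:=-s(r)^\top v$. Expanding $\theta_F^2=\|s(r)+v\|^2$ gives

$$
2a=\|s(r)\|^2-\theta_F^2+\|v\|^2\ge E(r)+\|v\|^2\ge2E(r)^{1/2}\|v\| . \tag{4.1}
$$

We have $\operatorname{dist}(Cx_r+s_F,F)\le\|Cx_r+s_F-y_r\|=\|v\|$. By (3.7), there is an $x'\in X_F$ with $\|x'-x_r\|_Q^2\le L\|v\|^2$. For $t\in[0,1]$, define

$$
(x^t,y^t):=(1-t)(x_r,y_r)+t(x',Cx'+s_F).
$$

Then $y^t\in F$ and $y^t-Cx^t=s(r)+tv$.

*Second stage: the differential inequality.* We have $\nabla f(x_r)=C^\top\lambda_r$, and $\lambda_r^\top(\cdot)$ is constant on $F$. Hence (H1) gives

$$
\ell_0(x^t,y^t,\lambda_r)\le\ell_0(x_r,y_r,\lambda_r)+\tfrac12Lt^2\|v\|^2 .
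$$

For $\tau>0$, we also have the identities

$$
\ell_{r+\tau}(x^t,y^t,\lambda)=\ell_0(x^t,y^t,\lambda_r)-r\,s(r)^\top\big(s(r)+tv\big)+\tfrac{r+\tau}2\|s(r)+tv\|^2,
$$

$$
\varphi(r)=\ell_0(x_r,y_r,\lambda_r)-\tfrac r2\|s(r)\|^2 .
$$

Using $(x^t,y^t)$ as a trial point in subproblem $(\lambda,r+\tau)$, and recalling that $\varphi'(r)=\frac12\|s(r)\|^2$, we obtain

$$
\varphi(r+\tau)-\varphi(r)-\tau\varphi'(r)\le-\tau ta+\tfrac12(L+r+\tau)t^2\|v\|^2 .
$$

Take $t:=\tau a/\big((L+r+\tau)\|v\|^2\big)$, which lies in $[0,1]$ for small $\tau$. By (4.1), the right-hand side is then at most
$$
-\frac{\tau^2E(r)}{2(L+r+\tau)} .
$$
For small $\tau$, the left-hand side equals
$$
\tfrac12\int_0^\tau\big(E(r+\xi)-E(r)\big)\,d\xi=\tfrac14E'(r)\tau^2+o(\tau^2).
$$
Dividing by $\tau^2$ and letting $\tau\downarrow0$ yields

$$
E'(r)\le-\frac{2E(r)}{L+r}.
$$

*Third stage: integration.* The set $\{r>0:E(r)>0\}$ is empty or of the form $(0,\hat r)$ with $\hat r\le\infty$. On it, $G(r):=(L+r)^2E(r)$ is locally Lipschitz and $G'\le0$ almost everywhere. On the rest of $(0,\infty)$, $G$ vanishes. So $G$ is nonincreasing on $(0,\infty)$. Since $E(r)\le E(0)$, we also have $\lim_{r\downarrow0}G(r)\le G(0)$. □

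A first consequence is an error bound with an explicit constant and an explicit range of validity.

**Corollary 4.2** *Suppose that (1.1) has a solution. Let $(x,y,\lambda)$ be a Lagrange triple whose residual satisfies $\|s\|<\theta_1$. Then its path satisfies*

$$
\operatorname{dist}(\lambda,\mathcal S_D)\le(L_0+r)\|s(r)\|\le L_0\|s\|\qquad\text{for all }r\ge0 .
$$

PROOF. Here $\vartheta(\|s\|)=0$ and $L(\|s\|)=L_0$. By proposition 4.1, $(L_0+r)\|s(r)\|$ is nonincreasing, which gives the second inequality.

As $r\to\infty$, it follows that $s(r)\to0$ and that $\lambda+rs(r)$ stays bounded. By (3.2) and the closedness of the graph of $\partial\delta$, any cluster point $\bar\lambda$ of $\lambda+rs(r)$ lies in $\mathcal S_D$. Moreover $\|\bar\lambda-\lambda\|=\lim_{r\to\infty}(L_0+r)\|s(r)\|$, which gives the first inequality. □

### 4.2 Global linear convergence

We can now state the main estimate. It requires neither feasibility nor the existence of a solution.

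**Theorem 4.3** *Assume (H1) and (H2). For any $\lambda_0$, any positive parameters and any $k\ge1$,*

$$
\|s_{k+1}\|^2-\theta^2\le\Big(\frac{L}{L+r_k}\Big)^2\big(\|s_k\|^2-\theta^2\big), \tag{4.2}
$$

*where $\theta=\vartheta(\|s_k\|)$ and $L=L(\|s_k\|)$. In particular, (4.2) holds with $L=\bar L$.*

PROOF. The path of the Lagrange triple $(x_k,y_k,\lambda_k)$ satisfies $s(0)=s_k$ and $s(r_k)=s_{k+1}$. Apply proposition 4.1, and then lemma 3.3. □

The next theorem sharpens (1.2). Its proof distinguishes small and large residuals, a device also used for error bounds in [10] and [19, theorem 4].

**Theorem 4.4** *Assume (H1) and (H2), and let $\omega:=(\theta_1^2-\theta_0^2)^{1/2}$. If $k\ge1$ and $\|s_k\|<\theta_1$, then*

$$
e_{k+1}\le\frac{L_0}{L_0+r_k}\,e_k . \tag{4.3}
$$

*Suppose moreover that $\mathcal S_D\neq\emptyset$ and $\operatorname{dist}(\lambda_0,\mathcal S_D)\le\beta$. Then $\|s_k\|<\theta_1$ as soon as $R_k>\beta/\omega$, and for all $k\ge1$,*

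$$
e_{k+1}\le\min\Big\{1,\ \max\Big(\frac{L_0}{L_0+r_k},\ \frac{\beta}{\omega R_{k+1}}\Big)\Big\}\,e_k . \tag{4.4}
$$

*In particular, if (1.1) has a solution, then (1.2) holds with $L=\max(L_0,\beta/\theta_1)$.*

PROOF. If $\|s_k\|<\theta_1$, then $\vartheta(\|s_k\|)=\theta_0$ and $L(\|s_k\|)=L_0$, so (4.2) reduces to (4.3). The condition $\|s_k\|<\theta_1$ means $e_k<\omega$. By lemma 3.2, it holds when $R_k>\beta/\omega$.

If instead $e_k\ge\omega$, lemma 3.2 gives
$$
e_{k+1}\le\frac{\beta}{R_{k+1}}\le\frac{\beta}{\omega R_{k+1}}\,e_k .
$$
Together with $e_{k+1}\le e_k$, this proves (4.4).

For the last claim, note that $e_k=\|s_k\|$ and $\omega=\theta_1$ when (1.1) is feasible, and that $R_{k+1}\ge r_k$. □

Combining theorem 4.3 with lemma 3.4 gives a rate that involves neither $\lambda_0$ nor $q$, $l$, $u$.

**Theorem 4.5** *Assume (H1) and (H2). Let $\{[a_j,Ka_j]\}$ be either of the covers given by lemma 3.4, let $\eta\in(0,1)$, and put $\rho_k:=\bar L/(\bar L+r_k)$. For any $\lambda_0$ and any $k\ge1$,*

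$$
\|s_k\|\notin\bigcup_j\,[a_j,\ Ka_j/\eta)\quad\Longrightarrow\quad\|s_{k+1}\|\le\big(\eta^2+(1-\eta^2)\rho_k^2\big)^{1/2}\|s_k\| . \tag{4.5}
$$

*This factor is less than $1$ for every $r_k>0$. The iterations that do not satisfy the hypothesis of (4.5) form at most $d$ blocks of consecutive indices ($2d$ for the second cover). Within each block, $\|s_k\|$ varies by a factor of at most $K/\eta$.*

PROOF. Let $\theta:=\vartheta(\|s_k\|)$. If $\theta>0$, then $a_j\le\theta\le Ka_j$ for some $j$. Since $\|s_k\|\ge a_j$, the hypothesis forces $\|s_k\|\ge Ka_j/\eta$. Hence $\theta\le\eta\|s_k\|$, and this is also true if $\theta=0$.

By (4.2), $\|s_{k+1}\|^2\le\rho_k^2\|s_k\|^2+(1-\rho_k^2)\theta^2$, which gives (4.5). The claim on the blocks follows because $\|s_k\|$ is nonincreasing. □

### 4.3 Optimality of the constants

We now fix arbitrary data $Q\succeq0$, $C$, $l$, $u$, and let $q$ vary in $f(x)=\frac12x^\top Qx+q^\top x$. The problems constructed below possess a Lagrange triple, so they satisfy (H2) by comment 2 of section 2.

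**Theorem 4.6**

*(i) For each level $\theta$ and each $T>0$, there are $q$ and $\lambda_0$ such that $\|s_k\|=\theta$ whenever $k\ge1$ and $R_k\le T$.*

*(ii) Suppose that the constraints are feasible, and let $0<\eta<L_0$, $\beta>0$ and $r_0>0$. There are a $q$ for which (1.1) has a solution, and a $\lambda_0$ with $\operatorname{dist}(\lambda_0,\mathcal S_D)\le\beta$, such that $0<\|s_1\|<\theta_1$ and*

$$
\|s_2\|\ge\frac{L_0-\eta}{L_0+r_1}\,\|s_1\|\qquad\text{for every }r_1>0 .
$$

*(iii) Suppose that the constraints are feasible, and let $\beta>0$. Call $L\ge0$ admissible if (1.2) holds for every $q$ for which (1.1) has a solution, every $\lambda_0$ with $\operatorname{dist}(\lambda_0,\mathcal S_D)\le\beta$, and all positive parameters. The smallest admissible constant is exactly $\max(L_0,\beta/\theta_1)$.*

PROOF. We use several times the following consequence of (3.4). If $(x,y,\lambda)$ is a Lagrange triple with residual $s$, then an iteration with parameter $r$ that starts from $\lambda-rs$ produces the residual $s$ and the multiplier $\lambda$.

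(i) Let $\theta=\theta_F$, take $x\in X_F$, and put $y:=Cx+s_F$. Choose $M>T\|s_F\|_\infty$ and define

$$
\lambda^\tau:=M\sigma_F+\tau s_F,\qquad q:=C^\top\lambda^0-Qx .
$$

By (3.5) and (3.6), $(x,y,\lambda^\tau)$ is a Lagrange triple for all $\tau\in[0,T]$. Starting from $\lambda_0=\lambda^0$, we obtain by induction $s_k=s_F$ and $\lambda_k=\lambda^{R_k}$ as long as $R_k\le T$.

(ii) Choose a face $F$ with $\theta_F=0$ and $L_F=L_0$. By the minimality of $L_F$, there are an $x$ and a minimizer $x'$ in (3.7) such that $h:=x'-x$ satisfies

$$
\|h\|_Q^2>(L_0-\eta)\operatorname{dist}(Cx,F)^2 . \tag{4.6}
$$

By (3.7), this forces $\operatorname{dist}(Cx,F)>0$.

Replace $x$ by $x'-th$, with $t\in(0,1]$. By (3.8), $x'$ is still a minimizer. The left-hand side of (4.6) is multiplied by $t^2$ and, by convexity of the distance, the right-hand side is multiplied by at most $t^2$. So (4.6) persists, and $\operatorname{dist}(Cx,F)$ can be made as small as we like. Let $y$ be the projection of $Cx$ onto $F$, and let $s:=y-Cx$. We may thus assume that $0<\|s\|<\theta_1$ and $(L_0+r_0)\|s\|\le\beta$.

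Take $\mu$ as in (3.8) and $M>\|\mu\|_\infty$. Set $\lambda:=M\sigma_F$ and $q:=C^\top\lambda-Qx$. Then $(x,y,\lambda)$ is a Lagrange triple. By (3.5), so is $(x',Cx',\lambda+\mu)$, and hence $x'$ solves (1.1).

Let $\bar\lambda\in\mathcal S_D$. Since $(x',Cx',\bar\lambda)$ is a Lagrange triple, we have $C^\top(\bar\lambda-\lambda)=Qh$ and $\bar\lambda^\top(y-Cx')\ge0$. Also $\lambda^\top(y-Cx')=0$, because $y$ and $Cx'$ lie in $F$. Therefore

$$
\|h\|_Q^2=(\bar\lambda-\lambda)^\top(Cx'-Cx)\le(\bar\lambda-\lambda)^\top s\le\|\bar\lambda-\lambda\|\,\|s\| .
$$

With (4.6), this gives $\operatorname{dist}(\lambda,\mathcal S_D)\ge(L_0-\eta)\|s\|$. By corollary 4.2, the path of $(x,y,\lambda)$ satisfies $(L_0+r)\|s(r)\|\ge(L_0-\eta)\|s\|$ for all $r$.

Finally, take $\lambda_0:=\lambda-r_0s$. Then $s_1=s$, $\lambda_1=\lambda$ and $s_2=s(r_1)$. Corollary 4.2 also gives $\operatorname{dist}(\lambda_0,\mathcal S_D)\le(L_0+r_0)\|s\|\le\beta$.

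(iii) The stated constant is admissible by theorem 4.4. Let $L$ be any admissible constant. If $L_0>0$, letting $r_1\to\infty$ and then $\eta\downarrow0$ in (ii) shows that $L\ge L_0$. It remains to prove that $L\ge\beta/\theta_1$ when $\beta/\theta_1>L_0$. In that case $\theta_1$ is finite.

Use the construction of (i) with $\theta=\theta_1$ and $T=\beta/\theta_1$. The resulting QP is feasible and, by weak duality, bounded below, so it has a solution. The set of those $\tau\ge0$ for which $(x,y,\lambda^\tau)$ is a Lagrange triple is a closed interval containing $[0,T]$. For $\tau>0$ in this interval, one iteration from $\lambda^0$ with parameter $\tau$ has residual $s_F$, so lemma 3.2 gives $\tau\theta_1\le\operatorname{dist}(\lambda^0,\mathcal S_D)$. Consequently, the interval has a finite right endpoint $\bar\tau$, and

$$
\operatorname{dist}(\lambda^0,\mathcal S_D)\ge\beta . \tag{4.7}
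$$

Let $s(\cdot)$ be the path of $(x,y,\lambda^{\bar\tau})$, and suppose that $\|s(r)\|=\theta_1$ for some $r>0$. The pair $(x,y)$ minimizes $\ell_0(\cdot,\cdot,\lambda^{\bar\tau})$ and has the same penalty term as the solutions of subproblem $(\lambda^{\bar\tau},r)$. It therefore solves this subproblem too. By (3.4), $(x,y,\lambda^{\bar\tau+r})$ is then a Lagrange triple, contrary to the definition of $\bar\tau$.

Hence $\|s(r)\|<\theta_1$ for all $r>0$, and corollary 4.2 gives $\operatorname{dist}(\lambda^{\bar\tau}+rs(r),\mathcal S_D)\le L_0\theta_1$. Letting $r\downarrow0$, we get

$$
\operatorname{dist}(\lambda^{\bar\tau},\mathcal S_D)\le L_0\theta_1<\beta . \tag{4.8}
$$

Let $\beta'\in(L_0\theta_1,\beta)$. By (4.7), (4.8) and continuity, there is a $\tau\in(0,\bar\tau)$ with $\operatorname{dist}(\lambda^\tau,\mathcal S_D)=\beta'$. Take $r_0:=(\beta-\beta')/\theta_1$ and $\lambda_0:=\lambda^\tau-r_0s_F$. Then $\operatorname{dist}(\lambda_0,\mathcal S_D)\le\beta$, $\lambda_1=\lambda^\tau$ and $\|s_1\|=\theta_1$.

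Since $L$ is admissible, $\|\lambda_2-\lambda_1\|=r_1\|s_2\|\le L\theta_1$ for every $r_1>0$. As $r_1\to\infty$, we have $s_2\to0$, so $\lambda_2$ has a cluster point in $\mathcal S_D$. Thus $\beta'\le L\theta_1$. Letting $\beta'\uparrow\beta$ ends the proof. □

Theorems 4.4 and 4.6(i) also show exactly when the threshold in (1.2) can be removed altogether. Take feasible constraints and a constant parameter $r>0$. The residual norm contracts by a factor less than $1$, uniformly in $k\ge1$, in $\lambda_0$ and in the $q$ for which a solution exists, if and only if every face of $Y$ meets $R(C)$.

## 5 An example and discussion

### 5.1 Two nearly identical constraints

Stalling can occur from the usual starting point $\lambda_0=0$. Let $\varepsilon>0$ be small, and minimize $\frac12x^2+x$ over $x\in\mathbb R$ subject to $x\ge0$ and $x\ge-\varepsilon$. Here $C=(1,1)^\top$, $d=1$ and $L_0=\bar L=1$. The levels are $0$ and $\theta_1=\varepsilon/\sqrt2$. The only optimal multiplier is $(1,0)$, so we can take $\beta=1$.

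Take $r_k\equiv r$ and put $v_k:=(1-\varepsilon/2)\big(1-(1+2r)^{-k}\big)$. Using (3.4), one checks that, as long as $kr\varepsilon\le v_k$,

$$
x_k=v_k-1,\qquad y_k=(0,-\varepsilon),\qquad\lambda_k=\tfrac12(v_k+kr\varepsilon,\ v_k-kr\varepsilon),
$$

$$
\|s_k\|^2=\theta_1^2+\tfrac12(2-\varepsilon)^2(1+2r)^{-2k}.
$$

The residual norm thus approaches $\theta_1$ linearly and stays above it for about $1/(r\varepsilon)$ iterations. Theorem 4.4 shows that it is below $\theta_1$ once $k>\sqrt2/(r\varepsilon)$, and that it then contracts at least by the factor $1/(1+r)$.

An estimate of the form (1.2) needs $r$ of order $1/\varepsilon$ to guarantee a contraction here. Estimate (4.2) accounts for both linear phases at any $r>0$, with a factor independent of $\varepsilon$.

### 5.2 Discussion

The best constant in (1.2) is the larger of two quantities with different meanings. The first, $L_0$, determines a rate. The second, $\beta/\theta_1$, bounds a delay. If (1.1) has a solution and $r_k\equiv r$, theorem 4.4 gives

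$$
\|s_k\|\le\Big(\frac{L_0}{L_0+r}\Big)^{k-k_0}\|s_1\|\qquad\text{for }k>k_0:=\Big\lfloor\frac{\beta}{r\theta_1}\Big\rfloor+1 .
$$

So the initial multiplier enters the iteration count only through an additive term. Like the constant of [4], the numbers $L_0$ and $\theta_1$ may be expensive to compute, since they involve all the faces of $Y$.

The update rule of [4, (5.4)] never decreases $r_k$. Theorem 4.5 suggests returning to a moderate value once a level has been passed. We conclude with a result showing that large parameters are then needed at a number of iterations bounded independently of $\lambda_0$, $q$, $l$, $u$ and the final accuracy.

**Proposition 5.1** *Assume (H1) and (H2), and suppose that (1.1) has a solution. Let $\rho\in(0,1)$, and let $\bar r>0$ satisfy $\bar r\ge2\bar L/\rho$. For $k\ge1$, let $r_k$ be the first of the values $\bar r,10\bar r,100\bar r,\dots$ for which $\|s_{k+1}\|\le\rho\|s_k\|$. Then $r_k$ is well defined, and the number of indices $k\ge1$ with $r_k\ne\bar r$ is at most*

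$$
d\Big(2+\frac{\log(2K)}{\log(1/\rho)}\Big),
$$

*where $K$ is the constant of lemma 3.4. If $C$ is an integer matrix whose minors are at most $D\ge1$ in absolute value, this number is also at most*
$$
2d\Big(2+\frac{\log(6mD)}{\log(1/\rho)}\Big).
$$

PROOF. By the last claim of theorem 4.4, the test is passed when $r_k$ is large enough, so $r_k$ is well defined.

Apply theorem 4.5 with $\eta=\rho/2$. For the parameter $\bar r$, the factor in (4.5) is at most $(\rho^2/4+\rho^2/4)^{1/2}<\rho$. So $\bar r$ can be rejected only if $\|s_k\|$ lies in one of the intervals $[a_j,2Ka_j/\rho)$.

Every iteration contracts the residual norm at least by the factor $\rho$. If $N\ge1$ of the norms $\|s_k\|$ lie in one such interval, then $\rho^{-(N-1)}<2K/\rho$, that is, $N<2+\log(2K)/\log(1/\rho)$. Summing over the intervals of either cover gives the two bounds. □

For a totally unimodular $C$ and $\rho=1/2$, the residual norm is thus at least halved at every iteration $k\ge1$, and the parameter differs from $\bar r$ at $O(m\log m)$ of these iterations. This count concerns accepted iterations. The number of trial subproblems at an exceptional iteration, and the parameter accepted there, still depend on $\beta/\theta_1$.
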